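\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\wt}{\widetilde}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\ind}{\mathbb{I}}

\title{Near-Minimax Regret in Factored MDPs with Unknown Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider average-reward factored MDPs in which each factor depends on $m$ unknown variables out of $n$.
Let $D$ be the diameter, $d$ the number of state factors, $W$ their maximal size, and $L$ the maximal number of configurations of $m$ variables.
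Rosenberg and Mansour (2021) obtained regret $\wt O(\binom nm dD\sqrt{WL^2T})$ with a planning oracle.
We give an oracle-efficient algorithm whose regret is $\wt O(\sqrt{\binom nm DWLT})$, plus a term polylogarithmic in $T$.
The main new step is a short walk through randomly drawn states, after which every candidate scope is ruled out for all but logarithmically many state factors.
We also prove a lower bound for unknown structure.
For fixed $m\ge3$, bounded $W$ and polynomially large $T$, the two bounds match up to logarithmic factors.
\end{abstract}

\section{Introduction}

The regret of reinforcement learning in tabular average-reward Markov decision processes (MDPs) is well understood \citep{jaksch,boone,zamir}, and it grows polynomially with the number of states.
Factored MDPs (FMDPs; \citealp{boutilier}) avoid this dependence.
A state-action pair is a vector of $n$ variables, $d$ of which form the state.
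Each state variable evolves according to only $m$ of the $n$ variables, called its \emph{scope}.

When the scopes are given, regret polynomial in the description length is attainable \citep{osband,xu,tian,chen,talebi}.
For unknown scopes, early work bounded the sample complexity \citep{strehl,diuk,chakraborty,guo}.
\citet{rm} proved the first regret bound, which in the worst case is
\begin{equation}\label{eq:old}
\wt O\bigl(NdD\sqrt{WL^2T}\bigr),\qquad N=\tbinom nm .
\end{equation}
To our knowledge it has not been improved.
The later bound of \citet{mutti} is Bayesian and episodic, and has a term exponential in $n$.
Rosenberg and Mansour asked whether the factor $N$ is needed, and whether unknown structure makes the problem harder at all.
They also conjectured that the meteorologist method of \citet{diuk} could save a factor $\sqrt L$.

This paper resolves these three points.
Let $C\le NL$ be the total number of configurations of all candidate scopes.
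In the same model, our oracle-efficient algorithm has regret
\[
\wt O\bigl(\sqrt{DWCT}+D(dWC+\ell N)\bigr),
\]
where $\ell$ is the number of reward factors (Theorem~\ref{thm:upper}).
The leading term improves \eqref{eq:old} by a factor of $d\sqrt{DNL}$.
It counts each candidate scope once, although that scope is a candidate for $d$ different factors.
The same algorithm improves the oracle-efficient bounds for non-factored actions and for known structure (Section~\ref{sec:nfa}).

We complement this with a lower bound of $\Omega(\sqrt{2^{-m}DCT})$ (Theorem~\ref{thm:lower}).
For example, if $m\ge3$ is fixed and all variables have bounded range, the minimax regret for large $T$ is $\wt\Theta(\sqrt{Dn^mT})$, whereas known structure allows $\wt O(\sqrt{DnT})$.
We do not determine the optimal dependence on $W$, and a factor $2^{m/2}$ also remains when $m$ grows.

Planning in FMDPs is intractable in general.
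Like \citet{xu} and \citet{rm}, we assume an exact planning oracle, and call it only on FMDPs of polynomial description length.

\section{Preliminaries}

An MDP $M$ has finite state and action spaces $S$ and $A$; let $X=S\times A$.
In round $t$ the learner sees $s^t$ and chooses $a^t$.
With $x^t=(s^t,a^t)$, it receives a reward $r^t\in[0,1]$ of mean $r(x^t)$ and moves to $s^{t+1}\sim P(\cdot\mid x^t)$.
The \emph{diameter} $D$ is the maximum over $s\ne s'$ of the least expected time in which a policy reaches $s'$ from $s$.
It is finite and unknown to the learner.
The optimal long-run average reward (gain) $\lambda^\star$ is then the same from all states, and the regret is $\Reg=\sum_{t=1}^T(\lambda^\star-r^t)$.
We take $T$ as known; restarting at powers of two removes this assumption.

For distributions $p,q$ on a finite set, let
\[
H^2(p,q)=\sum_w\bigl(\sqrt{p(w)}-\sqrt{q(w)}\bigr)^2,
\qquad
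\Delta(p,q)=\sum_w\frac{(p(w)-q(w))^2}{p(w)+q(w)},
\]
with $0/0=0$.
The following facts are standard.
The Hellinger distance $H$ is a metric, $H^2\le\Delta\le\min\{2H^2,2\}$, and $H^2(p,q)\le\min\{\|p-q\|_1,\mathrm{KL}(p\|q)\}$.
For products, $H^2(\bigotimes_i p_i,\bigotimes_i q_i)\le\sum_iH^2(p_i,q_i)$.

\subsection{Factored MDPs}

We use the model of \citet{rm}.
Here $X=X_1\times\dots\times X_n$, and $S=S_1\times\dots\times S_d$ consists of the first $d$ factors.
Every factor has at least two values.
For $Z\subseteq\{1,\dots,n\}$, write $x[Z]\in X[Z]$ for the restriction of $x$ to $Z$.
Given $x^t$, the coordinates of $s^{t+1}$ are independent, and the law of each depends on at most $m$ coordinates of $x^t$.
The reward is $r^t=\frac1\ell\sum_{j=1}^\ell r^t_j$.
Each $r^t_j\in[0,1]$ is observed, and its law also depends on at most $m$ coordinates.

We treat transitions and rewards together as $d+\ell$ \emph{outputs}.
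For $i\le d$ let $y^t_i=s^{t+1}[i]$.
For $j\le\ell$ the learner draws a bit $y^t_{d+j}$ with mean $r^t_j$.
Given $x^t$ and the past, $y^t_i$ has a law $P^t_i=P_i(\cdot\mid x^t[Z_i^\star])$, where $Z^\star_i$ is the unknown scope of output $i$.

The learner knows a family $\cZ$ of sets of size $m$ that contains all the $Z_i^\star$.
Without prior knowledge, $\cZ$ consists of all such sets; smaller scopes are padded arbitrarily.
A \emph{cell} is a pair $(Z,v)$ with $Z\in\cZ$ and $v\in X[Z]$.
Define
\[
N=|\cZ|,\qquad L=\max_{Z\in\cZ}|X[Z]|,\qquad C=\sum_{Z\in\cZ}|X[Z]|,\qquad W=\max_{i\le d}|S_i| .
\]
Unlike in \citet{rm}, $W$ does not involve the action factors.
For a confidence level $\delta\in(0,1)$, put
\[
\iota=\bigl\lceil\log_2\bigl(10(d+\ell)CWT/\delta\bigr)\bigr\rceil .
\]
The notation $\wt O$ hides powers of $\iota$, while $O$ and $\lesssim$ hide absolute constants.

\section{Structure Learning in FMDPs}\label{sec:structure}

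\paragraph{Estimates.}
For a cell $(Z,v)$, let $\nu$ be the largest power of two not exceeding its number of visits so far.
The cell stores, for each output $i$, the empirical distribution $q_{i,Z,v}$ of $y_i$ over its first $\nu$ visits.
It also stores the radius $\rho_{Z,v}=W\iota/\nu$.
An unvisited cell stores arbitrary point masses and the radius $W\iota$.
Thus a cell is \emph{refreshed} at most $\iota$ times.
Let $q^t_{i,Z}$ and $\rho^t_Z$ be the values stored in the cell $(Z,x^t[Z])$ at the start of round $t$.
A value of $\nu$ is used for at most $\nu$ visits, and $2+\log_2T\le\iota$, so
\begin{equation}\label{eq:rho}
\sum_{t=1}^T\rho^t_Z\le W\iota^2|X[Z]| .
\end{equation}

\paragraph{Duels.}
Each output $i$ has a list $\cZ_i$ of surviving scopes, initially $\cZ$.
Its value at the start of round $t$ is $\cZ_i^t$.
Round $t$ is \emph{decisive} for $(i,Z,Z')$ if
\[
\Delta(q^t_{i,Z},q^t_{i,Z'})\ge100(\rho^t_Z+\rho^t_{Z'}).
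\]
The \emph{lead} of $Z$ over $Z'$ for output $i$ is the sum, over the decisive rounds so far, of
\begin{equation}\label{eq:score}
\frac{q^t_{i,Z}(y^t_i)-q^t_{i,Z'}(y^t_i)}{q^t_{i,Z}(y^t_i)+q^t_{i,Z'}(y^t_i)} .
\end{equation}
After each round we delete from $\cZ_i$ every scope over which some member of $\cZ$ leads by more than $8\iota$, unless this would empty the list.
Comparing predictors only where they disagree is the idea of \citet{diuk}.
The score \eqref{eq:score} is a robust Hellinger test statistic, as in \citet{suresh}.
Letting the threshold shrink with the radii makes one test serve all accuracy levels.

The next two lemmas are proved in Appendix~\ref{app:structure}.
They hold outside a failure event of probability at most $\delta$, defined in Appendix~\ref{app:failure}.

\begin{lemma}\label{lem:duel}
Outside the failure event, $Z^\star_i\in\cZ^t_i$ for all $i$ and $t$.
Moreover, there are numbers $\xi^t_{i,Z}\ge0$ with $\sum_t\xi^t_{i,Z}\le130\iota$ such that, whenever $Z\in\cZ^t_i$,
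\[
H^2(q^t_{i,Z},P^t_i)\le2\xi^t_{i,Z}+202\bigl(\rho^t_Z+\rho^t_{Z^\star_i}\bigr).
\]
\end{lemma}

\paragraph{Probes.}
Lemma~\ref{lem:duel} leaves a cost for every surviving pair $(i,Z)$, and the transitions start with $dN$ such pairs.
We reduce their number to $\wt O(N)$ before trying to collect reward.

Let $I(Z)=\{i\le d:Z\in\cZ_i\}$, and call $Z$ \emph{crowded} if $|I(Z)|>32\iota$.
A \emph{probe} draws a target $g$ uniformly from the states other than the current one, and lasts until $g$ is reached.
The learner starts a new probe as long as some scope is crowded.

To see why this helps, consider the step that enters $g$.
Its probability cannot be exponentially small, so nearly every coordinate $g[i]$ was likely under the true model.
A scope $Z$, however, offers only $|X[Z]|$ joint predictions for the factors in $I(Z)$.
A random target disagrees with each of them in a constant fraction of the coordinates.
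Reaching the target therefore gives evidence against $Z$ for a constant fraction of $I(Z)$, and it does so for all crowded scopes at once.

\begin{lemma}\label{lem:probe}
Outside the failure event, the number of probes is $O(WL\iota^3)$.
\end{lemma}

\section{The Probe-UCRL Algorithm}

Algorithm~\ref{alg:main} first probes and then collects reward.
Both phases use optimistic planning.
Optimistic navigation to chosen states was used for sample collection in tabular MDPs by \citet{tarbouriech}.

\begin{algorithm}[h]
\caption{Probe-UCRL (stopped after $T$ rounds)}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} the factor sets, $\ell$, $\cZ$, $T$, $\delta$.
\WHILE{some scope is crowded}
\STATE Draw $g$ uniformly from the states other than the current one.
\STATE Run episodes with target $g$ until $g$ is reached.
\ENDWHILE
\STATE Run episodes without a target for the remaining time.
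\medskip
\STATE \textbf{An episode:} Build $\wt M$ from the current cells, lists and target, and compute an optimal policy.
\STATE In each round, play the $A$-component of its action, then update the cells, leads and lists.
\STATE End the episode when a cell is refreshed, a scope is deleted, or the target is reached.
\end{algorithmic}
\end{algorithm}

\subsection{Constructing the Optimistic MDP}

Following \citet{jaksch}, \citet{xu} and \citet{rm}, we let the planner choose the model as part of its action.
Let $G$ be the least power of two with $G\ge\max\{T,2\}$.
A \emph{grid distribution} is one whose probabilities are multiples of $1/G$.

The MDP $\wt M$ has state space $S$.
An action at $s$ is a tuple $(a,(Z_i,p_i)_{i\le d+\ell})$ in which $a\in A$, $Z_i\in\cZ_i$, and $p_i$ is a grid distribution on the values of output $i$ satisfying
\begin{equation}\label{eq:legal}
\Delta(p_i,q_{i,Z_i,v})\le8\rho_{Z_i,v}\qquad\text{for }v=(s,a)[Z_i].
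\end{equation}
Such actions exist, since the stored estimates are grid distributions.
The next state has law $\bigotimes_{i\le d}p_i$.
Without a target, the reward is $\frac1\ell\sum_jp_{d+j}(1)$.
With target $g$, the state $g$ is made absorbing with reward $1$, and all other rewards are $0$.

We solve $\wt M$ with discount factor $\gamma=1-\eta$, where $\eta=1/G$.
For discounting as a route to average-reward regret, see \citet{wei} and \citet{zamir}.

\subsection{From the Optimistic MDP to a Factored MDP}

The oracle receives an FMDP and returns a deterministic stationary policy of maximal gain, which we can evaluate at any state.
The MDP $\wt M$ does not have small scopes.
We obtain them by spreading each step over many steps, as \citet{rm} do.

\begin{lemma}\label{lem:oracle}
A policy that is optimal for $\wt M$ at every state can be found with one oracle call.
The FMDP in this call has scope size $\max\{m,2\}+3$ and $R=\mathrm{poly}(n,\ell,W,\iota)$ factors.
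Its factors and its non-factored action set have size at most $\max\{R,N,\max_i|X_i|\}$.
\end{lemma}

\begin{proof}
Modify $\wt M$ so that, with probability $\eta$, the next state is replaced by a uniformly random one.
Let $V^\pi$ be the discounted value of a stationary policy $\pi$ in $\wt M$, and $\bar V^\pi$ its average over $S$.
The identity
\[
V^\pi+\eta\bar V^\pi=\wt r_\pi+\bigl(\gamma\wt P_\pi V^\pi+\eta\bar V^\pi\bigr)
\]
shows that $\pi$ has gain $\eta\bar V^\pi$ in the modified MDP.
Some policy maximizes $V^\pi$ at all states simultaneously \citep{puterman}.
Hence every gain-optimal policy does so.

One step of the modified MDP can be computed by a sequence of gates.
A gate is a possibly random function of at most $\max\{m,2\}+1$ earlier gates or coordinates of $s$.
We use the following gates, in order.
\begin{enumerate}
\item Input gates receive the coordinates of $a$, the indices of the $Z_i$, and the bits of the $p_i$.
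\item A chain of $n$ selection gates extracts each coordinate of $(s,a)[Z_i]$.
\item Look-up gates read $Z_i$ and these $m$ coordinates. They return the bits of the stored estimate, of $\nu$, and of $\ind\{Z_i\in\cZ_i\}$.
\item Boolean gates check that the input is an action of $\wt M$, using rational arithmetic for \eqref{eq:legal}. An invalid input is replaced by a default action, with fixed $a$, fixed surviving scopes, and the stored estimates as $p_i$.
\item Each $p_i$ is sampled exactly from $\log_2G$ fair bits. Further gates test $s=g$ and perform the restart.
\end{enumerate}
There are $\mathrm{poly}(n,\ell,W,\iota)$ gates in total.

Create one factor for each gate, one for each coordinate of $s$, and a cyclic counter.
At each count one gate is evaluated and the others keep their values.
An input gate is evaluated by copying the current action.
At the last count the sampled reward is paid, the new state is copied into $s$, and all gates are cleared.
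Each factor depends only on itself, the counter and its inputs.

All inputs precede all randomness.
So every deterministic stationary policy of this FMDP induces one for the modified MDP, which we evaluate by running the input steps.
Every such policy of the modified MDP arises in this way.
The two gains differ by the fixed cycle length, so optimality is preserved.
\end{proof}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:upper}
On any FMDP of diameter $D$ with unknown scopes in $\cZ$, with probability at least $1-\delta$, Probe-UCRL satisfies
\[
\Reg=O\Bigl(\sqrt{DWCT\iota^3}+D\bigl(dWC\iota^3+\ell N\bigr)\Bigr)
\]
and makes $O(WC\iota^3+(d+\ell)N)$ oracle calls.
Its remaining computation per round is polynomial in $n,\ell,W,C,\iota$ and the factor sizes.
\end{theorem}

With $C\le\binom nmL$ this gives the bound in the abstract.
The improvement also holds for unequal factor sizes.
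The transition term in Theorem~1 of \citet{rm} is $\sum_{i\le d}\sum_ZD\sqrt{|S_i||X[Z_i^\star\cup Z]|T}$, which is always at least $D\sqrt{WCT}$.

The proof is in Appendix~\ref{app:upper}, and runs as follows.
Let $E$ be the total squared Hellinger error of the planner's transitions during a phase.
A variance argument bounds the length of the probing phase by about $DE$, and the regret of the second phase by about $\sqrt{DET}$.
Lemma~\ref{lem:duel} gives $E=\wt O(W\sum_Z|I(Z)||X[Z]|)$, with the sets $I(Z)$ taken at the start of the phase.
This is $\wt O(dWC)$ during probing and $\wt O(WC)$ afterwards.

\section{Non-Factored Actions and Known Structure}\label{sec:nfa}

Lemma~\ref{lem:oracle} only needs a planner for non-factored actions.
Suppose that the environment also has non-factored actions, and that each output depends on the action and on $m$ unknown state factors.
Treat $A$ as one factor and include it in every member of $\cZ$.
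Theorem~\ref{thm:upper} then has leading term $\wt O(\sqrt{\binom dmDW^{m+1}|A|T})$.
The corresponding bound of \citet{rm} is $\wt O(\binom dm dD\sqrt{W^{2m+1}|A|T})$.

\begin{corollary}\label{cor:known}
Suppose the scopes are known. Let $\cZ$ consist of these scopes, fix $\cZ_i=\{Z_i^\star\}$, and skip the probes.
With probability at least $1-\delta$, the regret is $\wt O(\sqrt{DdWLT}+D(dW+\ell)L)$.
\end{corollary}

The leading term is smaller by $\sqrt{dD}$ than the oracle-efficient bound $\wt O(dD\sqrt{WLT})$ of \citet{xu}.
Up to $\sqrt W$, it is the average-reward counterpart of the episodic rate that \citet{chen} attain in exponential time.

\section{Lower Bound}

Here $\cZ$ consists of all sets of size $m$.
The following theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $2\le d<n$ and $n\ge2m+7$, where $m\ge3$ or $m=d=2$.
Fix factor sizes with $|S_1|=|S_2|=2$, $|S_i|=W$ for $3\le i\le d$, and $|X_n|\ge2W$.
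The other action factors may have any sizes.
Let $D\ge\max\{2d,512\}$ and $T\ge n^4N^2DC$.
For every algorithm there is an FMDP with these factors, scope size at most $m$, diameter at most $D$, and $\ell=2(n-2)^2$ known reward factors, on which
\[
\E[\Reg]=\Omega\bigl(\sqrt{2^{-m}DCT}\bigr).
\]
\end{theorem}

In this range of $T$, the additive term of Theorem~\ref{thm:upper} is $\wt O(W\sqrt{DCT})$.
Taking $\delta=1/T$ therefore gives the minimax rate.

\begin{corollary}
In the setting of Theorem~\ref{thm:lower}, with $m$ and $W$ fixed, the minimax expected regret is $\wt\Theta(\sqrt{DCT})$.
\end{corollary}

Only one factor in our construction has an unknown scope.
It responds slightly more often to one hidden pattern of $m$ nonzero values.
\citet{shahverdi} use such patterns in causal bandits, where the model limits how many variables the learner may set.
An FMDP has no such limit, and a dense vector tests many patterns at once.
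We penalize dense vectors by a quadratic function, which needs only reward scopes of size two.
A slowly switching bit, as in \citet{jaksch}, supplies the factor $\sqrt D$.

The optimal dependence on $W$, the factor $2^{m/2}$, and the minimax regret for shorter horizons remain open.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Since $\Reg\le T$, we may assume $D\le T$ when bounding the regret.
Let $\cT_0$ be the set of probing rounds, $\cT_1$ the set of remaining rounds, and $K$ the number of episodes.
Conditional expectations in round $t$ are taken given everything up to and including the choice of action.

\subsection{Bellman Equations}

Let $V_t:S\to[0,1/\eta]$ be the optimal value function of the MDP $\wt M$ used in round $t$.
Let $p_i^t$ be the distributions chosen by its optimal policy at $s^t$.
Write $\wt r_t$ for the resulting reward, $\wt P_t=\bigotimes_{i\le d}p^t_i$, and $P_t=P(\cdot\mid x^t)$.
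Define
\[
h_t=\max V_t-V_t,\qquad\lambda_t=\eta\max V_t\in[0,1],\qquad c_t=\lambda_t-\wt r_t\in[-1,1].
\]
The Bellman equation $V_t(s^t)=\wt r_t+\gamma\wt P_tV_t$ becomes
\begin{equation}\label{eq:bellman}
c_t=h_t(s^t)-\gamma\wt P_th_t .
\end{equation}
In a probing round, $s^t\ne g$ and $\max V_t=V_t(g)=1/\eta$, so $c_t=1$.

\subsection{Failure Events}\label{app:failure}

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^\iota$ with probability at most $e^{-\iota}$.
Since $e^z\le1+z+z^2$ for $z\le1$, it implies the following form of Freedman's inequality.
For fixed $\theta>0$ and martingale differences $\zeta_t\le1/\theta$, with probability at least $1-e^{-\iota}$,
\begin{equation}\label{eq:freedman}
\sum_t\zeta_t\le\theta\sum_t\mathrm{Var}_t(\zeta_t)+\iota/\theta .
\end{equation}
The failure event is that one of the statements (G1)--(G5) below is false.

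\paragraph{(G1) True scopes are accurate.}
\emph{At all times, $H^2(q_{i,Z^\star_i,v},P_i(\cdot\mid v))\le\rho_{Z^\star_i,v}$ for all $i$ and $v$.}

This is trivial for unvisited cells.
The values of $y_i$ at successive visits to $(Z^\star_i,v)$ can be taken to be an i.i.d.\ sequence.
Consider a symbol of probability $p$, and let $\hat p$ be its frequency among the first $\nu$ values.
By Chernoff's bound, $(\sqrt{\hat p}-\sqrt p)^2\le\mathrm{kl}(\hat p,p)\le\iota/\nu$ except with probability $2e^{-\iota}$.
Sum over symbols and take a union bound.
Then (G1) fails with probability at most $2(d+\ell)CWTe^{-\iota}\le\delta/5$.

\paragraph{(G2) True scopes win their duels.}
Fix $i$ and $Z$, and let $\Delta_t=\Delta(q^t_{i,Z},q^t_{i,Z_i^\star})$.
Let $\psi_t$ be the score \eqref{eq:score} with $Z'=Z_i^\star$.
Let $\sum'$ range over the rounds that are decisive for $(i,Z,Z_i^\star)$ and satisfy $H^2(q^t_{i,Z_i^\star},P_i^t)\le\rho^t_{Z_i^\star}$.
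\emph{For all $i$, $Z$ and $\tau$,}
\begin{equation}\label{eq:G2}
\sideset{}{'}\sum_{t\le\tau}\psi_t\le8\iota-\frac18\sideset{}{'}\sum_{t\le\tau}\Delta_t .
\end{equation}

Consider one such round.
Write $q=q^t_{i,Z^\star_i}$, $q'=q^t_{i,Z}$, $p=P^t_i$ and $\psi=(q'-q)/(q'+q)\in[-1,1]$.
Then $H(p,q)\le\sqrt{\Delta_t}/10$.
From $\sum(q'+q)\psi=0$ and $\sum(q'-q)\psi=\Delta_t$ we get $\E_q\psi=-\Delta_t/2$.
Also $\|\psi\sqrt q\|_2\le\sqrt{\Delta_t}$, so $\|\psi\sqrt p\|_2\le1.1\sqrt{\Delta_t}$ by the triangle inequality.
By Cauchy--Schwarz,
\[
|\E_p\psi-\E_q\psi|\le H(p,q)\,\|\psi(\sqrt p+\sqrt q)\|_2\le0.21\Delta_t .
\]
Therefore
\[
\E_pe^{\psi/8}\le1-\frac{0.29\Delta_t}{8}+\frac{1.21\Delta_t}{64}\le e^{-\Delta_t/64}.
\]
Whether a round belongs to $\sum'$ is determined before $y_i^t$ is drawn.
Thus $\exp(\sum'(\psi_t/8+\Delta_t/64))$ is a supermartingale, and (G2) fails with probability at most $(d+\ell)Ne^{-\iota}\le\delta/10$.

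\paragraph{(G3) Targets are not reached by unlikely steps.}
\emph{If a probing round has $s^{t+1}=g$, then $P_t(g)\ge e^{-\iota}$.}

Each round violates this with conditional probability at most $e^{-\iota}$.
So (G3) fails with probability at most $Te^{-\iota}\le\delta/10$.

\paragraph{(G4) Targets disagree with the stored predictions.}
\emph{When a target $g$ is drawn, for every crowded $Z$ and every $v\in X[Z]$, at least $|I(Z)|/4$ indices $i\in I(Z)$ have $q_{i,Z,v}(g[i])\le1/2$.}

Condition on the past, and suppose first that $g$ is uniform on $S$.
At most one symbol has mass above $1/2$, and $|S_i|\ge2$.
So the events $q_{i,Z,v}(g[i])\le1/2$ are independent, each with probability at least $1/2$.
By Hoeffding's inequality, the statement fails for a given cell with probability at most $e^{-|I(Z)|/8}\le e^{-\iota}$.
Excluding the current state at most doubles this probability.
There are at most $T$ probes, so (G4) fails with probability at most $2CTe^{-\iota}\le\delta/10$.

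\paragraph{(G5) Martingale bounds.}
Put $\bar h_t=\min\{h_t,D\}$ and $\cV_j=\sum_{t\in\cT_j}\mathrm{Var}_{P_t}(\bar h_t)$.
Let
\[
\theta_0=\frac1{32D},\qquad\theta_1=\min\Bigl\{\frac1D,\sqrt{\frac{WC\iota^3}{DT}}\Bigr\}.
\]
\emph{We have $\sum_t(r(x^t)-r^t)\le\sqrt{T\iota}$ and, for $j\in\{0,1\}$,}
\begin{align}
\sum_{t\in\cT_j}\bigl(\bar h_t(s^{t+1})-P_t\bar h_t\bigr)&\le\theta_j\cV_j+\iota/\theta_j,\label{eq:mart1}\\
\sum_{t\in\cT_j}\bigl(P_t\bar h_t^2-\bar h_t(s^{t+1})^2\bigr)&\le\cV_j/4+16D^2\iota .\label{eq:mart2}
\end{align}

The first bound is the Azuma--Hoeffding inequality, and \eqref{eq:mart1} is \eqref{eq:freedman}.
For \eqref{eq:mart2}, use \eqref{eq:freedman} with $\theta=1/(16D^2)$ and $\mathrm{Var}(\bar h_t^2)\le4D^2\mathrm{Var}(\bar h_t)$.
So (G5) fails with probability at most $5e^{-\iota}\le\delta/2$.

\medskip
The five probabilities sum to at most $\delta$.
For the rest of this appendix, assume (G1)--(G5).

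\subsection{Structure Learning}\label{app:structure}

\begin{proof}[Proof of Lemma~\ref{lem:duel}]
By (G1), the sums in \eqref{eq:G2} run over all decisive rounds.
The left side is thus the lead of $Z$ over $Z_i^\star$.
It never exceeds $8\iota$, so $Z^\star_i$ is never marked for deletion.
In particular, no deletion is ever blocked by the rule against empty lists.

If $Z\in\cZ^t_i$, its lead over $Z_i^\star$ after round $t-1$ is at least $-8\iota$, because leads are antisymmetric.
Then \eqref{eq:G2} gives $\sum'_{t'<t}\Delta_{t'}\le128\iota$.
Set $\xi^t_{i,Z}=\Delta_t$ if $Z\in\cZ_i^t$ and round $t$ is decisive, and $\xi^t_{i,Z}=0$ otherwise.
Applying the last bound at the final round in which $Z$ survives gives $\sum_t\xi^t_{i,Z}\le128\iota+2\le130\iota$.

For $Z\in\cZ^t_i$ we have $\Delta_t\le\xi^t_{i,Z}+100(\rho^t_Z+\rho^t_{Z_i^\star})$.
The triangle inequality and (G1) give $H^2(q^t_{i,Z},P^t_i)\le2\Delta_t+2\rho^t_{Z_i^\star}$, which completes the proof.
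\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
By Lemma~\ref{lem:duel} and \eqref{eq:rho}, every pair $(i,Z)$ satisfies
\begin{equation}\label{eq:budget}
\sum_{t:\,Z\in\cZ^t_i}H^2(q^t_{i,Z},P^t_i)\le260\iota+404WL\iota^2\le\beta:=500WL\iota^2 .
\end{equation}
Fix a scope $Z$ that is crowded when the last probe starts.
Lists only shrink, so $Z$ is crowded when every probe starts.
Call a probe \emph{quiet} if it reaches its target and no cell of $Z$ is refreshed during it.
All but at most $1+L\iota$ probes are quiet.

Take a quiet probe with target $g$ and last round $t$.
Let $I$ be the set $I(Z)$ at its start.
By (G3), $\prod_{i\le d}P^t_i(g[i])\ge e^{-\iota}$.
So at most $\iota/\ln(4/3)\le4\iota\le|I|/8$ indices have $P^t_i(g[i])<3/4$.
The estimates of $Z$ have not changed since $g$ was drawn.
Hence (G4), with $v=x^t[Z]$, gives at least $|I|/4$ indices $i\in I$ with $q^t_{i,Z}(g[i])\le1/2$.
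It follows that at least $|I|/8$ indices $i\in I$ satisfy
\[
H^2(q^t_{i,Z},P^t_i)\ge\bigl(\sqrt{3/4}-\sqrt{1/2}\bigr)^2>1/40 .
\]
We say that the probe \emph{catches} these indices.

The scope $Z$ stays in $\cZ_i$ throughout every probe that catches $i$, except possibly the last one.
By \eqref{eq:budget}, each index is therefore caught at most $40\beta+1$ times.

Now consider the quiet probes that start with $2^b\le|I(Z)|<2^{b+1}$.
Their sets $I(Z)$ are nested, so together they involve fewer than $2^{b+1}$ indices.
Each of these probes catches at least $2^b/8$ indices.
Hence there are at most $16(40\beta+1)$ of them.
There are at most $1+\log_2d\le\iota$ values of $b$, so the number of probes is at most $1+L\iota+16\iota(40\beta+1)$.
\end{proof}

Counting refreshes, deletions and probes gives
\begin{equation}\label{eq:K}
K\le1+C\iota+(d+\ell)N+O(WL\iota^3)\lesssim WC\iota^3+(d+\ell)N .
\end{equation}

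\begin{lemma}\label{lem:error}
For every output $i$ and round $\tau$,
\[
\sum_{t\ge\tau}H^2(p^t_i,P^t_i)\lesssim W\iota^2\sum_{Z\in\cZ^\tau_i}|X[Z]| .
\]
Consequently, the errors $E_j=\sum_{t\in\cT_j}H^2(\wt P_t,P_t)$ satisfy $E_0\lesssim dWC\iota^2$ and $E_1\lesssim WC\iota^3$.
\end{lemma}

\begin{proof}
Let $Z$ be the scope chosen for $i$ in round $t\ge\tau$.
Both $Z$ and $Z_i^\star$ belong to $\cZ_i^\tau$.
By \eqref{eq:legal} and Lemma~\ref{lem:duel},
\[
H^2(p_i^t,P_i^t)\le16\rho^t_Z+2H^2(q^t_{i,Z},P_i^t)\le\sum_{Z'\in\cZ_i^\tau}\bigl(4\xi^t_{i,Z'}+840\rho^t_{Z'}\bigr).
\]
Summing over $t$ with \eqref{eq:rho} proves the first claim.
Since $H^2$ is subadditive over products, $E_j\lesssim W\iota^2\sum_Z|I(Z)||X[Z]|$, with $I(Z)$ taken at the start of $\cT_j$.
Finally, $|I(Z)|\le d$ always, and $|I(Z)|\le32\iota$ when $\cT_1$ starts.
\end{proof}

\subsection{Optimism}

\begin{lemma}\label{lem:optimism}
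In every round $0\le h_t\le D$. In every round of $\cT_1$, $\lambda_t\ge\lambda^\star$.
\end{lemma}

\begin{proof}
Fix $x=(s,a)$, with $s\ne g$ if there is a target.
For each output $i$, let $v=x[Z_i^\star]$ and round $P_i(\cdot\mid v)$ to the grid as follows.
Replace each of its cumulative sums $F$ by $\lfloor GF+U_i\rfloor/G$, where the $U_i$ are independent and uniform on $[0,1)$.
The resulting grid distribution $p_i$ has mean $P_i(\cdot\mid v)$, and each entry moves by at most $1/G$.
Hence
\[
H^2(p_i,P_i(\cdot\mid v))\le W/G\le\rho_{Z^\star_i,v}.
\]
With (G1), this gives $\Delta(p_i,q_{i,Z_i^\star,v})\le8\rho_{Z_i^\star,v}$.
So $(a,(Z_i^\star,p_i)_i)$ is always an action of $\wt M$.
Averaging the Bellman inequality over the independent roundings gives
\begin{equation}\label{eq:opt}
V_t(s)\ge r(x)\,\ind\{t\in\cT_1\}+\gamma P(\cdot\mid x)V_t .
\end{equation}

Since $\eta V_t\le1$, we get $V_t(s)\ge P(\cdot\mid x)V_t-1$.
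Let $s^+$ maximize $V_t$, taking $s^+=g$ during a probe.
Apply the last inequality along a policy that reaches $s^+$ from $s$ in expected time at most $D$.
Optional stopping gives $V_t(s)\ge V_t(s^+)-D$, that is, $h_t(s)\le D$.

For $t\in\cT_1$, \eqref{eq:opt} also gives $r(x)\le\lambda_t+V_t(s)-P(\cdot\mid x)V_t$ for all $x$.
Averaging along a long trajectory of an optimal policy yields $\lambda^\star\le\lambda_t$.
\end{proof}

In particular, $\bar h_t=h_t$ in (G5).

\subsection{Bounding the Deviation}

The next lemma combines a Hellinger change of measure (see, e.g., \citealp{foster}) with the total variance argument of \citet{azar} and \citet{fruit}.

\begin{lemma}\label{lem:deviation}
For $j\in\{0,1\}$,
\[
\sum_{t\in\cT_j}c_t\le16\theta_jD|\cT_j|+74(E_j+\iota)/\theta_j+5KD .
\]
\end{lemma}

\begin{proof}
We drop the index $j$; all sums are over $\cT$.
Let $b_t=|(\wt P_t-P_t)h_t|$.
Integrate $h_t-P_th_t$ against the identity
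\[
\wt P_t-P_t=2\sqrt{P_t}\Bigl(\sqrt{\wt P_t}-\sqrt{P_t}\Bigr)+\Bigl(\sqrt{\wt P_t}-\sqrt{P_t}\Bigr)^2 .
\]
Cauchy--Schwarz gives $b_t\le2\sqrt{\mathrm{Var}_{P_t}(h_t)}\,H(\wt P_t,P_t)+DH^2(\wt P_t,P_t)$, and therefore
\begin{equation}\label{eq:b}
\sum b_t\le2\sqrt{\cV E}+DE .
\end{equation}

To bound $\cV$, write
\[
\cV=\sum\bigl(P_th_t^2-h_t(s^{t+1})^2\bigr)+\sum\bigl(h_t(s^{t+1})^2-h_t(s^t)^2\bigr)+\sum\bigl(h_t(s^t)^2-(P_th_t)^2\bigr).
\]
The first sum is bounded by \eqref{eq:mart2}.
The second telescopes within each episode and is at most $KD^2$.
By \eqref{eq:bellman} and $\eta D\le1$, we have $|h_t(s^t)-P_th_t|\le2+b_t$.
So the third sum is at most
\[
4D|\cT|+2D\sum b_t\le4D|\cT|+\cV/4+18D^2E,
\]
where we used \eqref{eq:b} and $4D\sqrt{\cV E}\le\cV/4+16D^2E$.
Rearranging,
\begin{equation}\label{eq:V}
\cV\le8D|\cT|+2D^2(K+16\iota+18E).
\end{equation}

By \eqref{eq:bellman} again,
\[
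c_t\le\bigl(h_t(s^t)-h_t(s^{t+1})\bigr)+\bigl(h_t(s^{t+1})-P_th_t\bigr)+b_t+\eta D .
\]
Sum this using telescoping, \eqref{eq:mart1}, \eqref{eq:b}, $2\sqrt{\cV E}\le\theta\cV+E/\theta$ and $D\le1/\theta$.
We obtain
\[
\sum c_t\le2\theta\cV+(2E+\iota)/\theta+(K+1)D .
\]
Substituting \eqref{eq:V} and using $\theta D\le1$ proves the lemma.
\end{proof}

\subsection{Putting Everything Together}

During probing $c_t=1$, and $16\theta_0D=1/2$.
Lemmas~\ref{lem:error} and~\ref{lem:deviation} and \eqref{eq:K} thus give
\[
|\cT_0|\lesssim D(E_0+\iota+K)\lesssim D(dWC\iota^3+\ell N).
\]
This holds even if the horizon ends during a probe.
By Lemma~\ref{lem:optimism} and (G5),
\[
\Reg\le|\cT_0|+\sum_{t\in\cT_1}c_t+\sum_{t\in\cT_1}\bigl(\wt r_t-r(x^t)\bigr)+\sqrt{T\iota}.
\]
Lemma~\ref{lem:deviation}, the bound $E_1\lesssim WC\iota^3$ and the choice of $\theta_1$ give
\[
\sum_{t\in\cT_1}c_t\lesssim\sqrt{DWCT\iota^3}+DWC\iota^3+DK .
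\]
For a reward output $i$, we have $|p^t_i(1)-P^t_i(1)|\le2H(p^t_i,P^t_i)$.
By Cauchy--Schwarz and Lemma~\ref{lem:error},
\[
\sum_{t\in\cT_1}\bigl(\wt r_t-r(x^t)\bigr)\le\frac2\ell\sum_{i>d}\sqrt{T\sum_tH^2(p^t_i,P^t_i)}\lesssim\sqrt{WCT\iota^2}.
\]
Adding these bounds proves the regret bound.
There is one oracle call per episode, so \eqref{eq:K} bounds the number of calls.
Each round updates $N$ cells and at most $(d+\ell)N^2$ leads, and Lemma~\ref{lem:oracle} covers the remaining computation.
\qed

\begin{proof}[Proof of Corollary~\ref{cor:known}]
Now $\cT_0$ is empty and $K\le1+(d+\ell)L\iota$.
With singleton lists, the first claim of Lemma~\ref{lem:error} gives $E_1\lesssim dWL\iota^2$, and it bounds the reward error by $O(\sqrt{WLT\iota^2})$.
Repeat the calculation above with $dWL\iota^2$ in place of $WC\iota^3$ in the definition of $\theta_1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

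\paragraph{Keys.}
Identify $X_i$ with $\{0,\dots,|X_i|-1\}$.
Call the top $W$ values of $X_n$ \emph{write commands}, one for each symbol in $\{0,\dots,W-1\}$.
A \emph{key} is a cell $(Z,v)$ such that $Z\subseteq\{3,\dots,n\}$ and $v$ contains neither a zero nor a write command.
Let $J\le C$ be the number of keys.

At least half of the values of each of the factors $3,\dots,n-1$ are allowed in a key, as are at least a quarter of the values of $X_n$.
Hence $J\ge\binom{n-2}m\ge32$ and
\[
J\ge2^{-m-1}\sum_{Z\subseteq\{3,\dots,n\},\,|Z|=m}|X[Z]| .
\]
Removing a uniformly random factor out of $n'$ retains, on average, a fraction $1-m/n'$ of the cells.
Removing a smallest factor retains at least that fraction.
Factors $1$ and $2$ are smallest and $n-1\ge2m$, so $J\ge2^{-m-3}C$.
It therefore suffices to prove a lower bound of $\Omega(\sqrt{DJT})$.

\paragraph{The instances.}
Put
\[
p=\frac{64}D\le\frac18,\qquad\epsilon=\frac1{32}\sqrt{\frac{pJ}T}\le p .
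\]
Write $u=s[1]$ and $z=s[2]$.
For a key $(Z,v)$, the FMDP $M_{Z,v}$ has the following transitions.
\begin{itemize}
\item The next value of $z$ is $1$ with probability $p+\epsilon\,\ind\{x[Z]=v\}$. We call this a \emph{spark}.
\item Independently, a \emph{drop} occurs with probability $p$ and sets the next value of $u$ to $0$. Without a drop, that value is $u\vee z$.
\item The factors $3,\dots,d$ form a register. A write command shifts it by one place and enters the corresponding symbol. Any other value of $x[n]$ leaves it unchanged. This needs scopes of size at most $3$, and the register is absent when $d=2$.
\end{itemize}
The null instance $M_0$ is the same with $\epsilon=0$.
All instances start from the same state.

Let $k=n-2$, $\chi_i=\ind\{x[i]\ne0\}$ and $|x|=\sum_{i=3}^n\chi_i$.
The reward factors are deterministic and common to all instances.
There are $k^2$ copies of $u\vee z$.
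In addition, each ordered pair $i,j\in\{3,\dots,n\}$ contributes the factor $\frac12-\frac12(\chi_i-\frac mk)(\chi_j-\frac mk)\in[0,1]$.
Their average is
\begin{equation}\label{eq:reward}
r(x)=\frac{u\vee z}2+\frac14-\frac{(|x|-m)^2}{4k^2}.
\end{equation}

\paragraph{Diameter.}
To reach a given state, load its register in $d-2$ steps and then repeat a fixed action that does not write.
Sparks then have a constant probability $p'\in[p,2p]$.
Call a step \emph{eventful} if it has a spark or a drop, which happens with probability between $p$ and $3p$.
An eventful step is a lone drop with probability at least $p(1-p')/(p+p')\ge1/4$.
It is a lone spark with probability at least $p'(1-p)/(p+p')\ge1/4$.

Split time into trials, each ending at its second eventful step.
From any initial value of $(u,z)$:
\begin{itemize}
\item a lone drop produces $(0,0)$;
\item a lone drop, with a lone spark as the next eventful step, produces $(0,1)$;
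\item two successive eventful steps that are lone sparks produce $(1,1)$;
\item a lone spark immediately followed by an uneventful step produces $(1,0)$.
\end{itemize}
So each trial visits any prescribed value with probability at least $1/16$, and its expected length is at most $2/p$.
By Wald's identity, the expected time to reach the state is at most $d+32/p\le D$.
The least expected hitting time is attained by a stationary policy \citep{bt}, so every instance has diameter at most $D$.

\paragraph{Regret decomposition.}
Fix a key, and define
\[
f_t=1-(u^t\vee z^t),\qquad I_t=\ind\{x^t[Z]=v\},\qquad U_{Z,v}=\sum_{t\le T}I_t,\qquad B=\sum_{t\le T}\ind\{|x^t|\ne m\}.
\]
Let $\alpha=1-p-\epsilon\ge3/4$, $b=1-(1-p)\alpha\in[p,3p]$ and $\mu=p\alpha/b\ge1/4$.
In $M_{Z,v}$,
\begin{align}
\E[f_{t+1}\mid x^t]&=\bigl(p+(1-p)f_t\bigr)\bigl(\alpha+\epsilon(1-I_t)\bigr)\notag\\
&\ge b\mu+(1-b)f_t+\epsilon f_t(1-I_t),\label{eq:drift}
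\end{align}
with equality when $I_t=1$.

A policy can keep $x[Z]=v$ forever, with zeros in the other coordinates among $3,\dots,n$.
Under this policy $\E f_t\to\mu$ and the penalty in \eqref{eq:reward} vanishes.
Hence $\lambda^\star\ge(1-\mu)/2+1/4$.
With $F=\sum_{t\le T}\E f_t$ computed under the learner's play, it follows that
\[
\E[\Reg]\ge\frac{F-\mu T}{2}+\frac{\E B}{4k^2}.
\]
Summing \eqref{eq:drift} over $t$ gives $b(F-\mu T)\ge\epsilon(F-\E U_{Z,v})_+-1$.
In particular $F\ge T/4-1/p$, and so
\begin{equation}\label{eq:lowerdecomp}
\E[\Reg]\ge\frac\epsilon{6p}\Bigl(\frac T4-\frac1p-\E U_{Z,v}\Bigr)_++\frac{\E B}{4k^2}-\frac D{128}.
\end{equation}
The same calculation applies to $M_0$, with $\epsilon=0$.

\paragraph{Change of measure.}
Write $\E_0$ for expectation in $M_0$.
Suppose first that $\E_0B>T/N$.
Then \eqref{eq:lowerdecomp} and $T\ge n^4N^2DJ$ give
\[
\E_0[\Reg]\ge\frac T{4n^2N}-\frac D{128}\ge\frac{\sqrt{DJT}}4-\frac D{128}.
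\]

Suppose instead that $\E_0B\le T/N$.
A round with $|x^t|=m$ matches at most one key, and any round matches at most $N$ keys.
So the sum of $\E_0U_{Z,v}$ over all keys is at most $2T$.
Fix a key with $\E_0U_{Z,v}\le2T/J\le T/16$.

The instances $M_0$ and $M_{Z,v}$ differ only in the spark probability on rounds that match this key.
By the chain rule, the KL divergence from the law of the history under $M_0$ to its law under $M_{Z,v}$ is
\[
\E_0U_{Z,v}\cdot\mathrm{kl}(p,p+\epsilon)\le\frac{2T}J\cdot\frac{\epsilon^2}{(p+\epsilon)(1-p-\epsilon)}\le\frac{4T\epsilon^2}{pJ}=\frac1{256}.
\]
By Pinsker's inequality, the total variation distance is at most $1/16$.
Thus $\E U_{Z,v}\le T/8$ in $M_{Z,v}$.
Since $1/p\le T/16$, \eqref{eq:lowerdecomp} gives, in this instance,
\[
\E[\Reg]\ge\frac{\epsilon T}{96p}-\frac D{128}=\frac{\sqrt{DJT}}{24576}-\frac D{128}.
\]

Finally, $\sqrt{DJT}\ge n^2NJD\ge384D$.
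In both cases, some instance therefore has expected regret at least $\sqrt{DJT}/49152$.
\qed

\end{document}
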